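\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newcommand{\bsxi}{\boldsymbol{\xi}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\ep}{\varepsilon}
\newcommand{\bbox}{\hfill $\Box$ \medskip}
\newcommand{\pf}{\noindent {\it Proof:} }
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{{\bf\Large A regularity theorem for negatively associated random variables with applications to normal approximation}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\xi_1,\ldots,\xi_m$ be negatively associated mean zero random variables whose variances add up to one. Lindeberg's condition does not force the sums $W(a)=\sum_i a_i\xi_i$, $|a_i|\le 1$, to be nearly normal. We show that the obstruction has bounded dimension. Given $\ep>0$, if Lindeberg's condition holds with an accuracy depending only on $\ep$, then the indices can be split into at most $N(\ep)$ classes so that $W(a)$ is within $\ep$ of a normal law, in the $L^1$ metric, whenever $a$ has variance-weighted average zero on each class. In general, the class averages of $a$ and the variance of $W(a)$ determine the law of $W(a)$ to within $\ep$. Nothing is assumed about the covariances, and $N(\ep)$ does not depend on $m$. For a standardized sum of $m$ negatively associated terms of size $O(m^{-1/2})$, we also prove an $L^1$ bound in which the covariances along an arbitrary graph of maximal degree $D$ are discarded at a cost $O(\sqrt{(D+1)\log m/m})$, which is sharp up to the logarithm. We give applications to orthogonal expansions, symmetric sampling designs and stationary random fields.
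\end{abstract}

\section{Introduction}

This work takes up the normal approximation problem studied in \cite{Wir18}, and asks what remains true when the covariances are not small. Errors are measured in the $L^1$, or Wasserstein, metric
\[
d_1(X,Y)=\sup\big\{|\e h(X)-\e h(Y)| : h \mbox{ is $1$-Lipschitz}\big\},
\]
which depends only on the laws of $X$ and $Y$. Throughout, $Z$ is a standard normal variable independent of everything else, and $[m]=\{1,\ldots,m\}$.

Following \cite{JP83}, we call $\bsxi=(\xi_1,\ldots,\xi_m)$ \textit{negatively associated} if
\[
\Cov\big(f(\xi_i,i\in A),g(\xi_j,j\notin A)\big)\le 0
\]
for each $A\subset[m]$ and all coordinatewise nondecreasing $f$ and $g$ for which the covariance exists. For mean zero $\bsxi$ we write $\sigma_{ij}=\e[\xi_i\xi_j]$ and $\sigma_i^2=\sigma_{ii}$.

Since Newman's work \cite{New84}, the usual route to a central limit theorem under negative association has been to group the variables into blocks whose mutual covariances have a small sum; see \cite{BS07} for an account. Wiroonsri, adapting the version of Stein's method developed for positive association in \cite{GW18}, gave this principle the following form. A comparable bound for integer valued summands is in \cite{Dal25}.

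\begin{theorem}[\cite{Wir18}] \label{thm:wir}
If $\bsxi$ is negatively associated with mean zero, $|\xi_i|\le B$ for all $i$, and $W=\sum_i\xi_i$ has variance one, then
\[
d_1(W,Z)\le 5B-5.2\sum_{i\ne j}\sigma_{ij}.
\]
\end{theorem}

In some of the basic examples, such as sampling without replacement, the covariance term is of order one, and blocking does not help because all pairs are equally correlated. Nor is this only a defect of the method. Fair coins conditioned to show at least half heads are negatively associated, and their sum is asymptotically half normal. Central limit theorems with no decay of covariances are known under the much stronger strong Rayleigh property \cite{GLP16,MS19}, by way of the zeros of generating polynomials. Negative association gives no comparable control of the zeros.

Our main result says that, under negative association and Lindeberg's condition alone, the failure of normality is confined to a bounded number of directions. For a vector of \textit{weights} $a\in\R^m$ let
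\[
W(a)=\sum_{i=1}^m a_i\xi_i,\qquad s^2(a)=\Var\, W(a),\qquad \langle a,b\rangle=\sum_{i=1}^m\sigma_i^2a_ib_i,\qquad \|a\|^2=\langle a,a\rangle .
\]
Indices with $\sigma_i=0$ play no role and are discarded. For a partition $\cP$ of $[m]$, let $\cP a$ be the vector that takes on each class $I$ of $\cP$ the constant value $\sum_{i\in I}\sigma_i^2a_i/\sum_{i\in I}\sigma_i^2$.

\begin{theorem} \label{thm:reg}
For every $\ep>0$ there exist an integer $N(\ep)$ and a number $\beta(\ep)>0$ with the following property. Let $m\ge1$ and let $\bsxi=(\xi_1,\ldots,\xi_m)$ be negatively associated with mean zero and, for $\beta=\beta(\ep)$,
\begin{equation} \label{lind}
\sum_{i=1}^m\sigma_i^2=1 \quad\mbox{and}\quad \sum_{i=1}^m\e\big[\xi_i^2\,{\bf 1}(|\xi_i|>\beta)\big]\le\beta .
\end{equation}
Then there is a partition $\cP$ of $[m]$ into at most $N(\ep)$ classes such that
\begin{equation} \label{reg1}
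d_1\big(W(a),s(a)Z\big)\le\ep \quad\mbox{for all $a\in[-1,1]^m$ with $\cP a=0$.}
\end{equation}
More generally, for all $a,b\in[-1,1]^m$ with $\cP a=\cP b$ and $s(a)\ge s(b)$,
\begin{equation} \label{reg2}
d_1\Big(W(a),\,W(b)+\sqrt{s^2(a)-s^2(b)}\,Z\Big)\le\ep .
\end{equation}
\end{theorem}

Comparing $a$ with $\cP a$ in \eqref{reg2}, we see that every bounded linear statistic agrees in law, up to a normal convolution factor and an error $\ep$, with a linear combination of at most $N(\ep)$ fixed class sums. Classical results such as \cite{DF84} give normality of \textit{most} projections of a high dimensional vector. In \eqref{reg1} it holds for \textit{all} bounded weights in a subspace of bounded codimension.

The same tools give a quantitative bound for a single sum. It shows that the covariance term in Theorem \ref{thm:wir} need only be summed outside an arbitrary sparse graph.

\begin{theorem} \label{thm:graph}
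Under the assumptions of Theorem \ref{thm:wir}, let $\sim$ be the adjacency relation of any graph on $[m]$ with maximal degree at most $D$. Then, with $C$ an absolute constant,
\begin{equation} \label{graphbound}
d_1(W,Z)\le CmB^3\sqrt{(D+1)\log(3m)}-\sqrt{\frac{8}{\pi}}\sum_{i\ne j,\ i\not\sim j}\sigma_{ij}.
\end{equation}
\end{theorem}

\begin{remark}
The error in Theorem \ref{thm:reg} is absolute, so the theorem does not address weights for which $s(a)$ tends to zero. The number $N(\ep)$ produced by the proof is very large, and we do not determine its true order. It must tend to infinity as $\ep\to0$, and the partition cannot be found from the covariance matrix; see Examples \ref{ex:coins} and \ref{ex:gauss}.

When $B=O(m^{-1/2})$, Theorem \ref{thm:graph} gives a central limit theorem if all but $o(1)$ of the covariance mass lies on a graph of degree $o(m/\log m)$. At this scale, criteria for general dependency graphs such as that of \cite{Jan88} require degree $o(\sqrt m)$. Example \ref{ex:coins} shows that the first term of \eqref{graphbound} is then sharp up to the factor $\sqrt{\log(3m)}$. We do not know whether that factor can be removed.
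\end{remark}

Section \ref{sec:proofs} contains the proofs of Theorems \ref{thm:reg} and \ref{thm:graph}. Applications and examples are given in Section \ref{sec:app}.

\section{Proofs of main theorems} \label{sec:proofs}

We will apply negative association to statistics that are far from monotone. This is possible because two vectors $x\le y$ satisfy $\sum_i|y_i-x_i|=\sum_iy_i-\sum_ix_i$, which is of order one when both are typical values of $\bsxi$. A statistic with small partial derivatives therefore takes nearly the same value at comparable typical points, and is close to an increasing function.

Several other ingredients are adapted from known ones. Lemma \ref{lem:kernel} is a form of the monotone and size bias couplings of Stein's method \cite{BHJ92,GR96}. The random splittings in Lemmas \ref{lem:quad} and \ref{lem:var} are of the kind used in decoupling. The test function in Lemma \ref{lem:riesz} is a Riesz product, as in the theory of lacunary series. Step 2 of the proof of Theorem \ref{thm:reg} uses the energy argument behind weak regularity lemmas \cite{FK99,TTV09}.

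Below, $C$ denotes absolute constants and $C_T$ constants depending only on $T$. We write $\|\cdot\|_r$ for the $L^r$ norm of a random variable, $|\cdot|_2$ and $|\cdot|_\infty$ for the usual vector norms, and $\im=\sqrt{-1}$. We use three facts from \cite{JP83}. Increasing functions of disjoint subfamilies of a negatively associated family are negatively associated. If these functions are nonnegative, the mean of their product is at most the product of their means. A union of independent negatively associated families is negatively associated. Note also that $-\bsxi$ is negatively associated whenever $\bsxi$ is.

\begin{lemma} \label{lem:basic}
Let $\bsxi$ be negatively associated with mean zero and finite variances, and let $h\in\R^m$. Then
\begin{equation} \label{basic1}
\sum_{i\ne j}|\sigma_{ij}|\le\sum_i\sigma_i^2 \quad\mbox{and}\quad s^2(h)\le2\|h\|^2 .
\end{equation}
If also $|\xi_i|\le B$ for all $i$, then for an absolute constant $C_0$ and all $r\ge1$,
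\begin{equation} \label{basic2}
\|W(h)\|_r\le C_0r\big(\|h\|^2+B^2|h|_\infty^2\big)^{1/2},\qquad \|W(h)\|_r\le C_0\sqrt r\,B|h|_2,
\end{equation}
and
\begin{equation} \label{basic3}
\Var\Big(\sum_ih_i^2\xi_i^2\Big)\le2B^2|h|_\infty^2\|h\|^2 .
\end{equation}
\end{lemma}

\pf The first inequality says that $\Var(\sum_i\xi_i)\ge0$. For $h\ge0$ we have $s^2(h)\le\|h\|^2$ and $\e e^{tW(h)}\le\prod_i\e e^{th_i\xi_i}$ for real $t$. The product is at most $e^{t^2\|h\|^2}$ when $|t|B|h|_\infty\le1$, and at most $e^{t^2B^2|h|_2^2/2}$ for all $t$. Splitting a general $h$ into positive and negative parts gives \eqref{basic1} and \eqref{basic2}. For \eqref{basic3}, write $\xi_i^2=(\xi_i^+)^2+(\xi_i^-)^2$. Both families are negatively associated, so the variance is at most $2\sum_ih_i^4\e\xi_i^4$.
\bbox

The next two lemmas concern a bounded, mean zero, negatively associated vector $Y=(Y_1,\ldots,Y_N)$ such that, for some $\alpha\in\{1/2,1\}$ and numbers $\pi_i\ge0$ with $\sum_i\pi_i\le2$,
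\begin{equation} \label{M}
\|h\cdot Y\|_r\le C_0r^\alpha\Big(\sum_i\pi_ih_i^2\Big)^{1/2}\quad\mbox{for all $h\in\R^N$ and $r\ge1$.}
\end{equation}
If $\rho(y)$ is the maximum of $|h\cdot y|$ over $n$ vectors $h$, each with $\sum_i\pi_ih_i^2\le\nu^2$, then \eqref{M} implies
\begin{equation} \label{max}
\|\rho(Y)\|_r\le eC_0r^\alpha\nu\quad\mbox{for $r\ge\max(1,\log n)$.}
\end{equation}
The integral of $\phi$ against a measure $K$ is written $K(\phi)$.

\begin{lemma} \label{lem:kernel}
Under \eqref{M}, there are compactly supported nonnegative measures $K_{ij}$ on $\R^N$, of total mass $|\e Y_iY_j|$, such that for every $i$ and every continuously differentiable $G$,
\begin{equation} \label{stein}
\e[Y_iG(Y)]=K_{ii}(\partial_iG)-\sum_{j\ne i}K_{ij}(\partial_jG).
\end{equation}
Here $K_{ii}(\phi)=\e\big[Y_i^2\int_0^1\phi(Y-tY_ie_i)\,dt\big]$, with $e_i$ the $i$th unit vector. For $\rho$ as in \eqref{max},
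\begin{equation} \label{Krho}
\sum_{i,j}K_{ij}(\rho)\le C\nu\log^\alpha(3nN).
\end{equation}
\end{lemma}

\pf Fix $i$, put $Y^i=Y-Y_ie_i$ and $c=\e Y_i^+=\e Y_i^-$, and assume $c>0$, since otherwise zero measures will do. Clearly $\e[Y_i(G(Y)-G(Y^i))]=K_{ii}(\partial_iG)$. Let $U$ and $V$ have the laws of $Y^i$ under the densities $Y_i^+/c$ and $Y_i^-/c$, so that
\[
\e[Y_iG(Y^i)]=c\,\big(\e G(U)-\e G(V)\big).
\]
The left side is nonpositive for every increasing $G$. By Strassen's theorem \cite{Str65}, $U$ and $V$ can therefore be coupled so that $U\le V$ coordinatewise. For $j\ne i$ define
\[
K_{ij}(\phi)=c\,\e\Big[(V_j-U_j)\int_0^1\phi\big(U+t(V-U)\big)\,dt\Big].
\]
Then \eqref{stein} holds, and the choice $G(y)=y_j$ identifies the masses.

Now let $r=\log(3nN)$ and $\phi=\rho^r$, a convex function. With ${\bf 1}$ the vector of ones, convexity and the Cauchy--Schwarz inequality give
\begin{align*}
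\sum_{j\ne i}K_{ij}(\phi)&\le\frac c2\,\e\big[(|{\bf 1}\cdot U|+|{\bf 1}\cdot V|)(\phi(U)+\phi(V))\big]\\
&\le\big(\e|Y_i|({\bf 1}\cdot Y^i)^2\big)^{1/2}\big(\e|Y_i|\phi(Y^i)^2\big)^{1/2}\le C\|\rho(Y^i)\|_{4r}^r .
\end{align*}
Likewise $K_{ii}(\phi)\le C(\|\rho(Y)\|_{2r}^r+\|\rho(Y^i)\|_{2r}^r)$. As \eqref{max} also applies to $Y^i$, we obtain $\sum_{i,j}K_{ij}(\rho^r)\le CN(C\nu r^\alpha)^r$. The measure $\sum_{i,j}K_{ij}$ has mass at most $2\sum_i\e Y_i^2\le C$, so H\"older's inequality yields \eqref{Krho}.
\bbox

\begin{lemma} \label{lem:quad}
Assume \eqref{M}. Let $\nu>0$, let $M$ be a symmetric matrix with zero diagonal and $\sum_j\pi_jM_{ij}^2\le\nu^2$ for every $i$, and let $Q=Y\cdot MY$. Then
\[
\|Q-\e Q\|_r\le Cr^5\nu\log^\alpha(3N)\quad\mbox{for all $r\ge1$.}
\]
\end{lemma}

\pf Put $L=\log^\alpha(3N)$ and fix an integer $p\ge2$. For $A\subset[N]$ and $y\in\R^A$ let $Q_A(y)=p^2\sum_{i,j\in A}M_{ij}y_iy_j$, and write $Y_A=(Y_i)_{i\in A}$. Assign the indices independently and uniformly to classes $A_1,\ldots,A_p$, independently of $Y$. With $z_i=p{\bf 1}(i\in A_1)-1$,
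\[
Q_{A_1}(Y_{A_1})-Q=2\sum_iz_iY_i(MY)_i+\sum_{i\ne j}z_iz_jM_{ij}Y_iY_j .
\]
The $z_i$ are independent, centered and bounded by $p$. The inequalities of Hoeffding and of Hanson and Wright \cite{RV13} thus give, for constant coefficients and $r\ge2$,
\[
\Big\|\sum_ic_iz_i\Big\|_r\le Cp\sqrt r\Big(\sum_ic_i^2\Big)^{1/2},\qquad \Big\|\sum_{i\ne j}c_{ij}z_iz_j\Big\|_r\le Cp^2r\Big(\sum_{i\ne j}c_{ij}^2\Big)^{1/2}.
\]
By \eqref{M}, $\|Y_i(MY)_i\|_r\le Cr^2\nu\sqrt{\pi_i}$ and $\|Y_iY_j\|_r\le Cr^2\sqrt{\pi_i\pi_j}$. Conditioning on $Y$ and then using Minkowski's inequality in $L^{r/2}$, with $r=2p$, we get
\begin{equation} \label{piece}
\|Q_{A_1}(Y_{A_1})-Q\|_{2p}\le Cp^5\nu .
\end{equation}

Next let
\[
H_A=\Big\{y\in\R^A:\ \Big|\sum_{j\in A}y_j\Big|\le C_1p,\quad \max_i\Big|\sum_{j\in A}M_{ij}y_j\Big|\le C_1p\nu L\Big\}.
\]
By Markov's inequality, \eqref{M} with $r=3p$ and \eqref{max} with $r=2p+\log(3N)$, an absolute constant $C_1$ can be chosen so that $P(Y_A\notin H_A)\le e^{-2p}$ for every $A$. If $x\le y$ both lie in $H_A$, then
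\begin{equation} \label{comparable}
|Q_A(y)-Q_A(x)|=p^2\Big|\sum_{i\in A}(y_i-x_i)\sum_{j\in A}M_{ij}(x_j+y_j)\Big|\le4C_1^2p^4\nu L .
\end{equation}
Let $\lambda=Cp^5\nu L$ exceed both the bound in \eqref{comparable} and $e$ times the bound in \eqref{piece}. Let $E_A$ be the event that $Y_A\notin H_A$ or $|Q_A(Y_A)-Q|>\lambda$. By averaging, there is a deterministic partition $A_1,\ldots,A_p$ with
\[
\sum_{l=1}^pP(E_{A_l})\le2pe^{-2p}\le e^{-p}.
\]

Let $q$ be a median of $Q$. Define $U_l$ as the set of $y\in\R^{A_l}$ such that $y\ge x$ for some $x\in H_{A_l}$ with $Q_{A_l}(x)\ge q+3\lambda$. This set is increasing and $\sigma$-compact. If $Y_{A_l}\in U_l$ and $E_{A_l}$ does not occur, then $Q\ge q+\lambda$ by \eqref{comparable}. Hence $P(Y_{A_l}\in U_l)\le1/2+e^{-p}\le2/3$. On the other hand, if $Q\ge q+4\lambda$ and no $E_{A_l}$ occurs, then $Y_{A_l}\in U_l$ for every $l$. Negative association now gives
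\[
P(Q\ge q+4\lambda)\le(2/3)^p+e^{-p}.
\]
The same argument applies to $-Q$. Thus $P(|Q-q|\ge Cp^5\nu L)\le4(2/3)^p$ for all $p\ge2$, and integrating this tail bound proves the lemma.
\bbox

In the next three lemmas $\bsxi$ is negatively associated with mean zero and
\begin{equation} \label{bdd}
\sum_i\sigma_i^2=1,\qquad |\xi_i|\le B\le1\quad\mbox{for all $i$,}
\end{equation}
and $T\ge1$. We give $[m]$ the probability measure $\mu(\{i\})=\sigma_i^2$, so that $\cP a$ is a conditional expectation. Weights $a^1,\ldots,a^k$ are \textit{martingale differences} if there are successively finer partitions $\cF_0,\ldots,\cF_k$ with $\cF_la^l=a^l$ and $\cF_{l-1}a^l=0$. We then abbreviate $W(a^l)$ to $W_l$.

\begin{lemma} \label{lem:var}
Assume \eqref{bdd}. Let $a^1,\ldots,a^k\in[-T,T]^m$ be martingale differences, let $\theta_1,\ldots,\theta_k\in\R$, and put $F=k^{-1}\sum_l\cos(W_l+\theta_l)$. Then
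\[
\Var\, F\le C_T\big(k^{-1/4}+kB\big)^{1/4}.
\]
\end{lemma}

\pf Let $\delta=(k^{-1/4}+kB)^{1/2}$. We may assume $\delta\le1$. We first show that $F$ can be recovered from either side of a random bipartition. Let $\zeta_j$ be independent fair signs, independent of $\bsxi$, and set
\[
V_l=\sum_j\zeta_ja_j^l\xi_j,\qquad F^\pm=\frac1k\sum_le^{\|a^l\|^2/2}\cos(W_l\pm V_l+\theta_l).
\]
Given $\bsxi$, the mean of $\exp(\im\sum_j\zeta_jh_j\xi_j)$ is $\prod_j\cos(h_j\xi_j)$. From $|\cos x-e^{-x^2/2}|\le x^4$ and \eqref{basic3},
\[
\e\Big|\prod_j\cos(h_j\xi_j)-e^{-\|h\|^2/2}\Big|\le C_TB\quad\mbox{for $|h|_\infty\le2T$.}
\]
Put $D_l=e^{\|a^l\|^2/2}e^{\im V_l}-1$. For $l\ne l'$ the weights $a^l$ and $a^{l'}$ are orthogonal. Applying the last display to $a^l$, $a^{l'}$ and $a^l-a^{l'}$ therefore gives $\e\big|\e[D_l\overline{D_{l'}}\mid\bsxi]\big|\le C_TB$. Since $F^+-F$ is the real part of $k^{-1}\sum_le^{\im(W_l+\theta_l)}D_l$, and by symmetry of the signs,
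\[
\e(F^+-F)^2+\e(F^--F)^2\le C_T(1/k+B)\le C_T\delta^2 .
\]
Fix signs for which this inequality holds, and let $A=\{j:\zeta_j=1\}$. As $W_l+V_l=2\sum_{j\in A}a_j^l\xi_j$, the variable $F^+$ is a function of $\bsxi_A$. Similarly $F^-$ is a function of $\bsxi_{A^c}$.

We next approximate $F^+$ by an increasing function. For $\omega\in\{-1,1\}^k$ let $h^\omega=(k^{-1}\sum_l\omega_la^l-k^{-1/4})^+$. Then $|h^\omega|_\infty\le T$, and Azuma's inequality on $([m],\mu)$ gives $\|h^\omega\|\le Te^{-\sqrt k/(4T^2)}$. For $x\in\R^A$ set
\[
\rho(x)=k^{-1/4}\Big|\sum_{j\in A}x_j\Big|+\max_\omega\Big|\sum_{j\in A}h_j^\omega x_j\Big| .
\]
By the first bound in \eqref{basic2} with $r=k$,
\[
\e\rho(\bsxi_A)\le k^{-1/4}+C_Tk\big(e^{-\sqrt k/(4T^2)}+B\big)\le C_T\delta^2 .
\]
So the set $H=\{\rho\le\delta\}$ satisfies $P(\bsxi_A\notin H)\le C_T\delta$. For $x\le y$ in $H$,
\begin{align*}
|F^+(y)-F^+(x)|&\le\frac{C_T}k\sum_l\Big|\sum_{j\in A}a_j^l(y_j-x_j)\Big|\\
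&\le C_T\max_\omega\sum_{j\in A}\big(k^{-1/4}+h_j^\omega\big)(y_j-x_j)\le C_T\big(\rho(x)+\rho(y)\big)\le C_T\delta .
\end{align*}
Let $\widetilde F^+(y)$ be the supremum of $F^+(x)$ over $x\in H$ with $x\le y$, or $-e^{T^2/2}$ if there is no such $x$. This function is increasing, Borel and bounded by $e^{T^2/2}$, and on $H$ it is within $C_T\delta$ of $F^+$. Hence $\|\widetilde F^+(\bsxi_A)-F\|_2\le C_T\sqrt\delta$. Construct $\widetilde F^-$ in the same way. Then
\[
\Var\, F\le\Cov\big(\widetilde F^+(\bsxi_A),\widetilde F^-(\bsxi_{A^c})\big)+C_T\sqrt\delta\le C_T\sqrt\delta .
\]
\bbox

We measure the departure of $W(a)$ from normality by the error in Stein's identity for the function $\sin(\cdot+\theta)$, namely
\[
\Delta(a,\theta)=s^2(a)\,\e\cos(W(a)+\theta)-\e\big[W(a)\sin(W(a)+\theta)\big].
\]
The following lemma is the central step. It shows that this error cannot stay large along many nearly independent directions.

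\begin{lemma} \label{lem:riesz}
Assume \eqref{bdd}. Let $k\ge2$, and let $a^1,\ldots,a^k\in[-T,T]^m$ be martingale differences for which $\cF_k$ has $N$ classes, each of measure at most $2/k$, where $\log N\le k^3$ and $4^kNB^2\le1$. Given $\theta_1,\ldots,\theta_k\in\R$, put
\begin{equation} \label{gl}
g_l(w)=\tfrac12\big(\cos(w+\theta_l)-\e\cos(W_l+\theta_l)\big),
\end{equation}
and suppose that
\begin{equation} \label{nearind}
\Big|\e\prod_{l\in S}g_l(W_l)\Big|\le2^{1-k}\quad\mbox{for all nonempty $S\subset[k]$.}
\end{equation}
Then
\[
\frac1k\sum_{l=1}^k\Delta(a^l,\theta_l)\le C_T\frac{\log k}{\sqrt k}.
\]
\end{lemma}

\pf In this proof $i$ and $j$ label the classes of $\cF_k$. Let $\mu_i$ be the measure of class $i$, let $Y_i$ be the sum of $\bsxi$ over it, and let $a_i^l$ be the value of $a^l$ on it. The vector $Y$ is negatively associated, and $\sum_{i\ne j}|\e Y_iY_j|\le1$ by \eqref{basic1}. By \eqref{basic2} it satisfies \eqref{M} with $\alpha=1$ and $\pi_i=\mu_i+B^2\le3/k$. For $y\in\R^N$ define
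\[
w_l(y)=\sum_ia_i^ly_i,\qquad u_l(y)=g_l(w_l(y))\in[-1,1],\qquad F_{ij}(y)=\frac1k\sum_la_i^la_j^lu_l(y).
\]
Apply \eqref{stein} to $G=\sin(w_l+\theta_l)-w_l\,\e\cos(W_l+\theta_l)$, for which $\partial_jG=2a_j^lu_l$. Multiplying by $a_i^l$ and summing over $i$ and $l$ gives
\begin{equation} \label{split}
\frac1{2k}\sum_l\Delta(a^l,\theta_l)=\sum_{i\ne j}K_{ij}(F_{ij})-\sum_iK_{ii}(F_{ii}).
\end{equation}
By \eqref{nearind}, $\|F_{ii}(Y)\|_2\le C_T/\sqrt k$. The partial derivatives of $F_{ii}$ are bounded by $T^3$, so
\begin{equation} \label{diag}
\sum_i|K_{ii}(F_{ii})|\le\sum_i\big(\|Y_i\|_4^2\|F_{ii}(Y)\|_2+T^3\|Y_i\|_3^3\big)\le C_T\sum_i\pi_i\big(k^{-1/2}+\pi_i^{1/2}\big)\le\frac{C_T}{\sqrt k}.
\end{equation}

For the other sum in \eqref{split}, let $\tau=1/(2T^2\sqrt k)$, and for $v\in[-1,1]^k$ define a symmetric matrix by
\[
M_{ij}(v)=\prod_{l=1}^k\big(1+\tau a_i^la_j^lv_l\big)\quad(i\ne j),\qquad M_{ii}(v)=0 .
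\]
Each factor differs from one by at most $1/(2\sqrt k)$. Integrating over $j$ one factor at a time and using the martingale property, we find
\begin{equation} \label{rows}
\sum_j\pi_jM_{ij}(v)^2\le\Big(1+\frac1{4k}\Big)^k+4^kNB^2\le4 .
\end{equation}
Let $\rho(y)$ be the maximum of $|(M(\omega)y)_i|$ over $i\in[N]$ and $\omega\in\{-1,1\}^k$. The function $v\mapsto(M(v)y)_i$ is affine in each coordinate. Hence it and its first partial derivatives are bounded by $\rho(y)$ on $[-1,1]^k$. With $u=(u_1,\ldots,u_k)$, the functions $G_i(y)=(M(u(y))y)_i$ therefore satisfy
\[
|\partial_jG_i(y)-M_{ij}(u(y))|\le kT\rho(y)\quad\mbox{for all $i,j$.}
\]
Apply \eqref{stein} to $G_i$ and sum over $i$. By \eqref{Krho} and \eqref{rows},
\begin{equation} \label{KM}
\sum_{i\ne j}K_{ij}(M_{ij}\circ u)\le\big|\e[Y\cdot M(u(Y))Y]\big|+C_Tk\log(3N^22^k).
\end{equation}
Write $Q_v=Y\cdot M(v)Y$. Since $Q_v-\e Q_v$ is also affine in each coordinate of $v$, Lemma \ref{lem:quad} with $r=k$ gives
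\[
\e\sup_{v\in[-1,1]^k}|Q_v-\e Q_v|=\e\max_{\omega\in\{-1,1\}^k}|Q_\omega-\e Q_\omega|\le2\max_\omega\|Q_\omega-\e Q_\omega\|_k\le Ck^8 .
\]
Expanding the product and using \eqref{nearind} shows that $0\le\e M_{ij}(u(Y))\le3$. Consequently
\[
\big|\e[Y\cdot M(u(Y))Y]\big|\le Ck^8+\sum_{i\ne j}|\e Y_iY_j|\,\e M_{ij}(u(Y))\le Ck^8+3,
\]
and the left side of \eqref{KM} is at most $C_Tk^8$.

Finally, $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, so for $i\ne j$ we have pointwise
\[
\tau kF_{ij}\le\tfrac14+\log(M_{ij}\circ u)\le\tfrac14+8\log k+k^{-8}M_{ij}\circ u .
\]
The measures $K_{ij}$, $i\ne j$, are nonnegative with total mass at most one. Integration yields $\sum_{i\ne j}K_{ij}(F_{ij})\le C_T(\log k)/\sqrt k$, which together with \eqref{split} and \eqref{diag} proves the lemma.
\bbox

\begin{lemma} \label{lem:part}
For $T\ge1$ and $\eta\in(0,1)$ there exist $N_0$ and $B_0>0$, depending only on $T$ and $\eta$, such that the following hold under \eqref{bdd} with $B\le B_0$.
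\begin{enumerate}
\item[(a)] For every real random variable $V$ with $|V|\le1$, there is a partition $\cP$ with at most $N_0$ classes such that $|\Cov(V,\cos(W(a)+\theta))|\le\eta$ for all $\theta$ and all $a\in[-T,T]^m$ with $\cP a=0$.
\item[(b)] There is a partition $\cP$ with at most $N_0$ classes such that $|\Delta(a,\theta)|\le\eta$ for all $\theta$ and all $a\in[-T,T]^m$ with $\cP a=0$.
\end{enumerate}
Both properties pass to refinements of $\cP$.
\end{lemma}

\pf We use the following rounding step, with a mesh $\gamma\le1/2$. Suppose $a\in[-T,T]^m$ and $\cF_{l-1}a=0$. Round $a$ toward zero to a vector $a'$ with entries in $\gamma\mathbb{Z}$, put $a^l=a'-\cF_{l-1}a'$, and obtain $\cF_l$ by splitting the classes of $\cF_{l-1}$ according to the values of $a'$. This multiplies the number of classes by at most $3T/\gamma$. The weight $a^l$ is a new martingale difference, lies in $[-2T,2T]^m$, and satisfies
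\begin{equation} \label{round}
|a^l-a|_\infty\le2\gamma,\qquad\|W(a^l)-W(a)\|_2\le3\gamma .
\end{equation}
Note also that the quantities bounded in (a) and (b) change sign when $\pi$ is added to $\theta$.

(a) Take $\gamma=\eta/6$ and $\cF_0$ trivial. As long as $\cF_{l-1}$ does not have the required property, choose a violating pair $(a,\theta_l)$ with positive covariance and apply the rounding step. Then $\Cov(V,\cos(W_l+\theta_l))\ge\eta/2$. If $k$ steps can be made, the variable $F$ of Lemma \ref{lem:var} has variance at least $\eta^2/4$. That lemma excludes this if $k$ is chosen large and then $B_0$ small, in terms of $T$ and $\eta$. So the process stops at a partition with at most $(3T/\gamma)^k$ classes.

(b) Let $k$ be large in terms of $T$ and $\eta$, let $\gamma=2^{-k}$, and let $B_0$ be small in terms of $k$ and $T$. Since $\sigma_i^2\le B^2\le1/k$, there is a partition $\cF_0$ with at most $k$ classes, each of measure at most $2/k$. Suppose that $l-1$ weights and phases have been chosen, and define $g_1,\ldots,g_{l-1}$ by \eqref{gl}. For each $S\subset[l-1]$ apply (a), with $\gamma$ in place of $\eta$, to $V_S=\prod_{l'\in S}g_{l'}(W_{l'})$. Let $\cP_l$ be the common refinement of these partitions and $\cF_{l-1}$. For $l\le k$ its number of classes is bounded in terms of $k$ and $T$.

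If $\cP_l$ does not have property (b), choose $a\in[-T,T]^m$ and $\theta_l$ with $\cP_la=0$ and $\Delta(a,\theta_l)>\eta$. Apply the rounding step with respect to the coarser partition $\cF_{l-1}$. By \eqref{round},
\[
\Delta(a^l,\theta_l)\ge\eta-C_T\gamma\ge\eta/2\quad\mbox{and}\quad\big|\e[V_S\,g_l(W_l)]\big|\le\tfrac12(\gamma+3\gamma)=2^{1-k}\quad\mbox{for $S\subset[l-1]$.}
\]
If $k$ steps can be made, then \eqref{nearind} holds and $\cF_k$ has at most $k(3T2^k)^k\le e^{k^3}$ classes. Lemma \ref{lem:riesz} then gives $\eta/2\le C_T(\log k)/\sqrt k$, which is false for large $k$. Hence some $\cP_l$ with $l\le k$ has property (b).
\bbox

\noindent{\bf Proof of Theorem \ref{thm:reg}} Define
\[
\Psi(a)=e^{s^2(a)/2}\,\e e^{\im W(a)},
\]
which equals one when $W(a)$ is normal. By \eqref{basic1}, $|\Psi(a)-\Psi(b)|\le C_T\|a-b\|$ on $[-5T,5T]^m$. Fix $T\ge1$ and $\eta\in(0,1)$, and call a partition \textit{small} if its number of classes is bounded in terms of $T$ and $\eta$ alone. We will show that, if \eqref{lind} holds with $\beta$ small enough in terms of $T$ and $\eta$, there is a small partition $\cP$ such that
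\begin{equation} \label{goal}
|\Psi(a)-\Psi(a')|\le5\eta\quad\mbox{for all $a,a'\in[-T,T]^m$ with $\cP a=\cP a'$.}
\end{equation}
In Steps 1 and 2 we assume \eqref{bdd}, with $B$ small enough in terms of $T$ and $\eta$.

\smallskip
\noindent{\it Step 1.} We claim that each $b\in[-T,T]^m$ has a small partition $\cP_b$ such that
\begin{equation} \label{local}
|\Psi(b+c)-\Psi(b)|\le\eta\quad\mbox{for all $c\in[-4T,4T]^m$ with $\cP_bc=0$.}
\end{equation}
Let $\kappa\in(0,1)$. By \eqref{basic1} we can write $\Cov(W(b),W(c))=\langle h,c\rangle$ for all $c$, where $\|h\|\le2T$. Obtain $h'$ from $h$ by setting the entries of modulus larger than $1/\kappa$ to zero and rounding the others to $\kappa\mathbb{Z}$. Then $\int|h-h'|\,d\mu\le C_T\kappa$. Let $\cP_b$ be the common refinement of the level sets of $h'$ and of three partitions from Lemma \ref{lem:part} with parameters $(4T,\kappa)$: those of (a) for $V=\cos W(b)$ and $V=\sin W(b)$, and that of (b). For $c$ as in \eqref{local} we then have
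\[
|s^2(b+c)-s^2(b)-s^2(c)|\le C_T\kappa,\qquad\big|\e e^{\im W(b+c)}-\e e^{\im W(b)}\,\e e^{\im W(c)}\big|\le4\kappa,
\]
so that $|\Psi(b+c)-\Psi(b)\Psi(c)|\le C_T\kappa$. The characteristic function $\varphi$ of $W(c)$ satisfies
\[
t\,|\varphi'(t)+ts^2(c)\varphi(t)|=\sup_\theta|\Delta(tc,\theta)|\le\kappa\quad\mbox{for $0<t\le1$.}
\]
Integrating the derivative of $e^{t^2s^2(c)/2}\varphi(t)$ gives $|\Psi(c)-1|\le C_T\int_0^1\min(1,\kappa/t)\,dt\le C_T\sqrt\kappa$. A suitable choice of $\kappa$ proves \eqref{local}.

For $a\in[-T,T]^m$, apply \eqref{local} to $c=(a-b)-\cP_b(a-b)$. As $\Psi$ is Lipschitz, there is $\gamma>0$, depending only on $T$ and $\eta$, such that
\begin{equation} \label{robust}
\|\cP_b(a-b)\|\le\gamma\quad\mbox{implies}\quad|\Psi(a)-\Psi(b)|\le2\eta .
\end{equation}

\smallskip
\noindent{\it Step 2.} We remove the dependence on $b$ by building a tree of weights with root $0$. The children of $b$ are the vectors $b+h$, truncated coordinatewise to $[-T,T]$, where $h$ ranges over the vectors that are constant on the classes of $\cP_b$ and have entries in $(\gamma/2)\mathbb{Z}\cap[-2T,2T]$. Stop at depth $\lceil2T^2/\gamma^2\rceil$. The number of nodes is bounded in terms of $T$ and $\eta$, so the common refinement $\cP$ of their partitions $\cP_b$ is small.

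Let $a\in[-T,T]^m$, and suppose that at some node $b$ the vector $f=\cP_b(a-b)$ has $\|f\|>\gamma$. One of the admissible $h$ has $|h-f|_\infty\le\gamma/2$, and for it
\[
\|a-b-h\|^2=\|a-b\|^2-\|f\|^2+\|f-h\|^2\le\|a-b\|^2-\tfrac34\gamma^2 .
\]
Truncation does not increase the distance to $a$. Since $\|a\|^2\le T^2$, descending from the root in this way must reach a node $b$ with $\|\cP_b(a-b)\|\le\gamma$. If $\cP a'=\cP a$, then $\cP_b(a'-b)=\cP_b(a-b)$, so \eqref{robust} applies to both $a$ and $a'$. This proves \eqref{goal}, with $4\eta$ in place of $5\eta$, under \eqref{bdd}.

\smallskip
\noindent{\it Step 3.} Now assume only \eqref{lind}, with $\beta\le1$. Let $\xi_i'$ be the truncation of $\xi_i$ to $[-\beta,\beta]$, recentered. Both $\xi_i'$ and $\xi_i-\xi_i'$ are increasing functions of $\xi_i$, and $\sum_i\e(\xi_i-\xi_i')^2\le\beta$. The numbers $t_i^2=\sigma_i^2-\Var\,\xi_i'$ lie in $[0,2\beta]$, and their sum is at most $2\sqrt\beta$ by the Cauchy--Schwarz inequality. Put $\xi_i''=\xi_i'+t_i\zeta_i$, with $\zeta_i$ independent fair signs, independent of $\bsxi$. Then $\bsxi''$ is negatively associated, has the same variances as $\bsxi$, and has entries bounded by $2\beta+\sqrt{2\beta}$. By \eqref{basic1}, for $a\in[-T,T]^m$ the weighted sums of $\bsxi$ and $\bsxi''$ differ by at most $C_T\beta^{1/4}$ in $L^2$. The corresponding values of $\Psi$ thus differ by at most $C_T\beta^{1/4}$. Applying Step 2 to $\bsxi''$ gives \eqref{goal} for small $\beta$.

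\smallskip
\noindent{\it Step 4.} For $a$ and $b$ as in \eqref{reg2}, the characteristic functions of the two variables there differ at $t$ by
\[
e^{-t^2s^2(a)/2}\,|\Psi(ta)-\Psi(tb)|,
\]
which is at most $5\eta$ for $|t|\le T$. Both variables have second moment at most two. The laws with this property form a compact set for $d_1$, and a law is determined by its characteristic function. Hence $T$ and $\eta$ can be chosen, depending only on $\ep$, so that \eqref{reg2} follows. The case $b=0$ is \eqref{reg1}.
\bbox

\noindent{\bf Proof of Theorem \ref{thm:graph}} It suffices to consider continuously differentiable $h$ with $|h'|\le1$. The bounded solution of $f'(w)-wf(w)=h(w)-\e h(Z)$ is then twice continuously differentiable, with $|f'|\le\sqrt{2/\pi}$ and $|f''|\le2$; see Lemma 2.4 of \cite{CGS11}. Put
\[
v=mB^2\ge1,\qquad\nu=\sqrt{(D+1)/m},\qquad L=\sqrt{\log(3m)},\qquad\delta=-\sum_{i\ne j,\ i\not\sim j}\sigma_{ij}.
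\]
By \eqref{basic2}, $\bsxi/\sqrt v$ satisfies \eqref{M} with $\alpha=1/2$ and $\pi_i=1/m$. Let $S_i(x)=x_i+\sum_{j\sim i}x_j$, $\rho=\max_i|S_i|$ and $Q=\sum_i\xi_iS_i(\bsxi)$. After rescaling, Lemma \ref{lem:kernel} provides measures $K_{ij}$ of mass $|\sigma_{ij}|$ that satisfy \eqref{stein} for $\bsxi$, with $\sum_{i,j}K_{ij}(\rho)\le Cv^{3/2}\nu L$.

With $w=\sum_jx_j$, the function $G_i(x)=f(w)-S_i(x)f'(w)$ has
\[
\partial_jG_i(x)={\bf 1}(j\ne i,\ j\not\sim i)\,f'(w)-S_i(x)f''(w).
\]
Applying \eqref{stein} to $G_i$ and summing over $i$ gives
\[
\big|\e[Wf(W)]-\e[Qf'(W)]\big|\le\sqrt{2/\pi}\,\delta+Cv^{3/2}\nu L .
\]
Moreover $\e Q=1+\delta$. Lemma \ref{lem:quad} for the adjacency matrix and \eqref{basic3} for the diagonal part give $\|Q-\e Q\|_2\le Cv\nu L$. Therefore
\[
|\e h(W)-\e h(Z)|=\big|\e[f'(W)-Wf(W)]\big|\le2\sqrt{2/\pi}\,\delta+Cv^{3/2}\nu L,
\]
and $v^{3/2}\nu=mB^3\sqrt{D+1}$.
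\bbox

\section{Applications} \label{sec:app}

Although the partition in Theorem \ref{thm:reg} is not explicit, the bound on its size has consequences that do not mention it. In the first two results $N(\ep)$ and $\beta(\ep)$ are the constants of that theorem.

\begin{theorem} \label{thm:orth}
Let $\bsxi$ be negatively associated with mean zero and satisfy \eqref{lind} with $\beta=\beta(\ep)$. In any family of weights in $[-1,1]^m$ that are pairwise orthogonal for $\langle\cdot,\cdot\rangle$, all but at most $N(\ep)/\ep^2$ members $a$ satisfy $d_1(W(a),s(a)Z)\le5\ep$.
\end{theorem}

For instance, consider a negatively associated field on a large box in $\mathbb{Z}^d$, with mean zero, unit variances and entries bounded by a fixed constant. Normalize its discrete sine and cosine coefficients by the square root of the volume. All but a bounded number of them are then nearly normal, with no assumption of stationarity or of covariance decay.

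Symmetry can remove the exceptions altogether.

\begin{theorem} \label{thm:sym}
Let $\bsxi$ be as in Theorem \ref{thm:orth}, with law invariant under a group $\Gamma$ of permutations of $[m]$. Let $E$ be the space of weights that sum to zero on each orbit, and suppose that every nonzero $\Gamma$-invariant subspace of $E$ has dimension at least $r$. Then
\[
d_1\big(W(a),s(a)Z\big)\le2\ep+3\sqrt{N(\ep)/r}\quad\mbox{for all $a\in E\cap[-1,1]^m$.}
\]
\end{theorem}

For a doubly transitive group one may take $r=m-1$. Consider sampling designs on $[m]$ whose inclusion indicators $I_i$ are negatively associated and invariant under such a group, with inclusion probability $p_m$ and $mp_m(1-p_m)\to\infty$. Let the values $y_i$ be uniformly bounded, with $\sum_iy_i=0$ and $m^{-1}\sum_iy_i^2$ bounded away from zero. All pairs have the same nonpositive correlation, so $s(y)\ge\|y\|$, and Theorem \ref{thm:sym} shows that the standardized sample total $\sum_iy_iI_i$ is asymptotically normal. For simple random sampling this is a case of the classical theorem in \cite{Haj60}.

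Our last application is to the random fields considered in \cite{Wir18}.

\begin{theorem} \label{thm:field}
Let $\{X_{\bf j}:{\bf j}\in\mathbb{Z}^d\}$ be negatively associated, with $|X_{\bf j}|\le K$ and $\Cov(X_{\bf i},X_{\bf j})=R({\bf j}-{\bf i})$. Suppose that its sum over a cube of side $n$ has variance $n^dA_n>0$, and let $W_n$ be that sum standardized. For every finite symmetric set $\Lambda\subset\mathbb{Z}^d$ containing the origin,
\[
d_1(W_n,Z)\le\frac{CK^3}{A_n^{3/2}}\sqrt{\frac{|\Lambda|\log(3n^d)}{n^d}}+\frac2{A_n}\sum_{{\bf k}\notin\Lambda}|R({\bf k})| .
\]
\end{theorem}

Only the cardinality of $\Lambda$ enters the first term, not its shape. When $R$ decays exponentially and $\inf_nA_n>0$, a ball of radius proportional to $\log n$ gives the rate $n^{-d/2}(\log n)^{(d+1)/2}$, compared with $n^{-d/(2d+2)}$ in \cite{Wir18}. We make no claim that the logarithmic factor is needed. For bounds in the Kolmogorov metric see \cite{BS07,CW09}.

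\medskip
\noindent{\bf Proof of Theorems \ref{thm:orth} and \ref{thm:sym}} Let $\cP$ be given by Theorem \ref{thm:reg}. For $a\in[-1,1]^m$, apply \eqref{reg1} to $(a-\cP a)/2$ and use $s(\cP a)\le\sqrt2\|\cP a\|$ to obtain
\begin{equation} \label{anya}
d_1\big(W(a),s(a)Z\big)\le2\ep+3\|\cP a\| .
\end{equation}
The map $a\mapsto\cP a$ is an orthogonal projection of rank at most $N(\ep)$. So $\sum_a\|\cP a\|^2\le N(\ep)$ over any orthogonal family of weights of norm at most one. At most $N(\ep)/\ep^2$ of them have $\|\cP a\|>\ep$, which proves Theorem \ref{thm:orth}.

In Theorem \ref{thm:sym} the group preserves $\langle\cdot,\cdot\rangle$. The operator $h\mapsto|\Gamma|^{-1}\sum_{g\in\Gamma}\langle ga,h\rangle ga$ is positive semidefinite, commutes with $\Gamma$, has range in $E$ and has trace at most one. Each of its nonzero eigenvalues has multiplicity at least $r$, and so is at most $1/r$. The average of $\|\cP ga\|^2$ over $g$ is therefore at most $N(\ep)/r$. Apply \eqref{anya} to the best translate $ga$, noting that $W(ga)$ has the law of $W(a)$.
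\bbox

\noindent{\bf Proof of Theorem \ref{thm:field}} Apply Theorem \ref{thm:graph} with $m=n^d$ and $B=2K/\sqrt{n^dA_n}$, joining distinct sites whose difference lies in $\Lambda$.
\bbox

We close with two examples that delimit the main theorems.

\begin{example} \label{ex:coins} \rm
Condition $r$ fair coins to show at least $r/2$ heads. This law is negatively associated; compare the exchangeable measures in \cite{Pem00}. Indeed, given the numbers $U$ and $V$ of heads in a set and its complement, the two configurations are independent and uniform, and they increase stochastically with $U$ and $V$. Given $U$, the variable $V$ is a binomial conditioned to be at least $r/2-U$, so it decreases stochastically with $U$. As $r\to\infty$, the standardized number of heads $\chi_r$ converges with all moments to a standardized half normal variable, whose third moment is positive.

Take $q$ independent blocks of this kind, so that $m=qr$. In Theorem \ref{thm:graph} we may take $D=r-1$ and $B=O(m^{-1/2})$, and the covariance term vanishes. Expanding the characteristic function gives, uniformly in large $r$,
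\[
\e\sin W=-\frac{e^{-1/2}\,\e\chi_r^3}{6\sqrt q}+O(1/q).
\]
So $d_1(W,Z)$ is at least a constant times $\sqrt{(D+1)/m}$ for large $q$ and $r$.

Now fix $q$, let $r\to\infty$ and normalize as in \eqref{lind}. For any partition $\cP$ with fewer than $q$ classes there is a weight $a$, constant on blocks, with $\cP a=0$ and $|a|_\infty=1$. A nontrivial combination of independent half normal variables is not normal, by Cram\'er's decomposition theorem. By compactness, $d_1(W(a),s(a)Z)$ is bounded below for large $r$ by a positive number depending only on $q$. Hence $N(\ep)\to\infty$ as $\ep\to0$.
\end{example}

\begin{example} \label{ex:gauss} \rm
Let $\psi$ be smooth and not affine, with $0\le\psi'\le\sqrt2$, $\e\psi(Z)=0$ and $\e\psi(Z)^2=1$. For even $m$, take any $a\in\{-1,1\}^m$ with zero sum and put $u=a/\sqrt m$. For a standard normal vector $G$ in $\R^m$ with coordinate average $\overline G$, define
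\[
X=G-\overline G\,{\bf 1}+\big(\psi(u\cdot G)-u\cdot G\big)u .
\]
Viewing the $X_i$ as functions of $G$, we have for $i\ne j$ and all $x,y$
\[
\nabla X_i(x)\cdot\nabla X_j(y)=\frac{-1+a_ia_j\big(\psi'(u\cdot x)\psi'(u\cdot y)-1\big)}m\le0 .
\]
The identity $\Cov(f(G),g(G))=\int_0^1\e[\nabla f(G)\cdot\nabla g(tG+\sqrt{1-t^2}G')]\,dt$, with $G'$ an independent copy of $G$, shows that $X$ is negatively associated. The vector $\bsxi=X/\sqrt{m-1}$ satisfies \eqref{lind} for large $m$, and its covariance matrix does not depend on $a$. Yet $W(a)=\sqrt{m/(m-1)}\,\psi(u\cdot G)$ stays away from the normal laws. For any partition, $a$ can be chosen with sum $0$ or $\pm1$ on each class. By \eqref{anya}, for small $\ep$ and large $m$ no partition of bounded size works for all vectors with this covariance matrix. A related phenomenon for sampling designs built from projective planes appears in \cite{Che26}.
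\end{example}

\end{document}
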